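# A Sharp Summability Condition for Decreasing Sampling Radii in Central-Difference Proximal Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how slowly the sampling radii $\delta_k$ may vanish in the preconditioned zeroth-order proximal method of Liu, Wang, Xiao and Liu. The method minimizes $f+r$ on $\mathbb R^n$, where $f$ has Lipschitz gradient and Hessian and $r$ is convex, and its analysis assumes $\sum_k\delta_k^4<\infty$. Suppose that the radii decrease monotonically to zero, the proximal parameters are bounded and sufficiently large, and the subproblem tolerances are summable. We prove that bounded runs have only stationary accumulation points, on every such problem, if and only if $\sum_k\delta_k^4<\infty$ or $n\le2$. For $r=0$, the $\ell_1$ norm, or any other fixed maximum of finitely many affine functions, the criterion is $\sum_k\delta_k^4<\infty$ or $n\le3$. The counterexamples depend on the parameter sequences. They are coercive, use exact function values and exact subproblem solutions, and defeat the method from an open set of starting points.

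## 1 Introduction

Finite differences turn a gradient method into a zeroth-order method at the price of a bias, which is usually controlled by sending the sampling radius to zero. We ask how fast this must be done for the composite problem
$$\min_{x\in\mathbb R^n}\ h(x):=f(x)+r(x),\tag{1}$$
where $f$ is accessed through its values and $r$ is known. The setting is that of Liu, Wang, Xiao and Liu [10].

**Assumption 1.**

1. The function $h$ is bounded below.
2. The function $f$ is $C^2$, its gradient is $L$-Lipschitz, and its Hessian is $M$-Lipschitz.
3. The function $r:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous.

In [10] the proximal mapping of $r$ is also required to be cheap. Computational cost plays no role below.

### 1.1 Existing Works

Central-difference iterations go back to Kiefer and Wolfowitz [9]. There are two standard ways to show that gradient errors are harmless. The first imposes a summability condition, as in [4, 10]. The second allows arbitrary vanishing errors and requires the critical values to have empty interior; see Benaïm [3]. Tadić and Doucet [16] quantify the second approach for objectives with more than $n$ derivatives, and Bolte, Le, Moulines and Pauwels [5] treat semialgebraic objectives.

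The condition on critical values can fail. Whitney [17] constructed a function that is not constant on an arc of critical points, and Norton [11] obtained such functions on fractal quasi-arcs. Hurley [8] showed that a gradient flow can have chain-recurrent points that are not critical. As discussed in [16], a suitably perturbed gradient iteration can accumulate at such points. Daniilidis and Drusvyatskiy [6] and Ríos-Zertuche [13] construct nonconvergent subgradient sequences for nonsmooth functions, the latter also by a fractal construction.

These negative results rely on freely chosen perturbations or on a nonsmooth objective. To our knowledge, it was not known whether the truncation error of central differences can by itself produce nonstationary accumulation points as the radii vanish.

### 1.2 Motivation

For a function $\psi$ and a radius $\delta>0$, define a vector and a diagonal matrix by
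$$[\mathcal G_\delta\psi(x)]_i=\frac{\psi(x+\delta e_i)-\psi(x-\delta e_i)}{2\delta},\qquad [\mathcal H_\delta\psi(x)]_{ii}=\frac{\psi(x+\delta e_i)+\psi(x-\delta e_i)-2\psi(x)}{\delta^2}.$$
The method IPZOPM of [10] forms the model
$$l_k(z)=f(x_k)+\langle\mathcal G_{\delta_k}f(x_k),z-x_k\rangle+\tfrac12\langle(\mathcal H_{\delta_k}f(x_k)+\sigma_kI)(z-x_k),z-x_k\rangle+r(z)\tag{2}$$
and chooses $x_{k+1}$ with
$$l_k(x_{k+1})\le\inf l_k+\varepsilon_k.\tag{3}$$
We call a run *exact* if $x_{k+1}$ always minimizes $l_k$.

The main theorem of [10] assumes $\sum_k(\delta_k^4+\varepsilon_k)<\infty$. Under this assumption, [10, Corollary 9] shows that the stationarity residuals are square summable, so every accumulation point is stationary.

There is reason to hope for a weaker condition. The bias $\mathcal G_\delta f-\nabla f$ is determined by $f$, and the same $f$ must serve for every radius. In one dimension, $\mathcal G_\delta f$ is even the derivative of a local average of $f$. A weaker condition would also be useful, since larger radii amplify evaluation errors less.

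### 1.3 Contribution

Let $\delta_k$ be nonincreasing with limit zero, let $4L<\sigma_k\le\bar\sigma$, and let $\sum_k\varepsilon_k<\infty$. The table shows whether all bounded runs, for all $f$ in Assumption 1, have only stationary accumulation points (Theorem 15).

| Radii and regularizer | $n\le2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| $\sum\delta_k^4<\infty$, every convex $r$ | yes | yes | yes |
| $\sum\delta_k^4=\infty$, a fixed maximum $r$ of finitely many affine functions | yes | yes | **no** |
| $\sum\delta_k^4=\infty$, every convex $r$ | yes | **no** | **no** |

The positive entries follow from standard arguments. Our contribution is the negative entries, which hold for *each* such sequence of radii, however slowly the series diverges. They hold for exact runs, with or without the preconditioner. They concern the whole sequence of iterates: the smallest residual seen so far still tends to zero.

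The construction keeps the iterates in a valley that repeatedly climbs along a Whitney arc, at finer and finer scales, and returns down a steep straight slope. It has three further ingredients.

- A cubic term on the walls of the valley makes central differences push uphill.
- A change in the sign of this term holds the iterates back while the radius is too large for the next scale.
- In dimension three our arc is too steep for a force of order $\delta^2$. We wind the valley into coils and use a quartic term whose bias rotates.

### 1.4 Organization

Section 2 constructs the hard instances. Section 3 proves the sufficient conditions, follows the iterates on the hard instances, and derives the characterization. Section 4 concludes.

## 2 A Family of Hard Instances

### 2.1 Basic notations and preliminaries

The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and $\Pi_v=I-vv^\top$ for a unit vector $v$. We write $\|\psi\|_{p,1}$ for the sum of the supremum norms of $\psi,\dots,D^p\psi$ and the Lipschitz constant of $D^p\psi$.

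A point is *stationary* if $0\in\nabla f(x)+\partial r(x)$. Equivalently, for any $\gamma>0$, it is a zero of the continuous mapping
$$\mathcal P_\gamma(x)=\gamma^{-1}\big(x-\mathrm{prox}_{\gamma r}(x-\gamma\nabla f(x))\big).$$

Put $\mathcal E_\delta\psi=\mathcal G_\delta\psi-\nabla\psi$. The entry $[\mathcal G_\delta\psi(x)]_i$ is the mean of $\partial_i\psi$ on $[x-\delta e_i,x+\delta e_i]$, and $[\mathcal H_\delta\psi(x)]_{ii}$ is a weighted mean of $\partial_i^2\psi$ there. If $\psi$ has $L$-Lipschitz gradient and $M$-Lipschitz Hessian, it follows that
$$\|\mathcal E_\delta\psi\|\le\tfrac16\sqrt nM\delta^2,\qquad\|\mathcal E_\delta\psi(x)-\mathcal E_\delta\psi(x')\|\le\sqrt nM\delta\|x-x'\|,\qquad\|\mathcal H_\delta\psi\|\le L.\tag{4}$$
The factor $\sqrt n$ in the first bound is absent from [10, Lemma 5]. The example $\sum_i\sin x_i$ shows that it is needed, but it affects only constants.

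We use two classical theorems, for integers $p\ge1$.

**Whitney's extension theorem** [14, Chapter VI]. Let $X$ be compact, and let $\pi_z$, $z\in X$, be polynomials of degree at most $p$ with bounded coefficients. Suppose that $\|D^j(\pi_z-\pi_{z'})(z)\|\le C\|z-z'\|^{p+1-j}$ for $z,z'\in X$ and $0\le j\le p$. Then some $F$ with $\|F\|_{p,1}<\infty$ has Taylor polynomial $\pi_z$ at every $z\in X$.

**Bates's version of the Morse–Sard theorem** [2]. The critical values of a locally $C^{p,1}$ function on an open subset of $\mathbb R^j$, $j\le p+1$, form a null set.

For the rest of this section,
$$n\in\{3,4\},\qquad p=n-2,\qquad d=(n+2)/2,\qquad\text{so that}\quad p+1\le d<n.$$
The construction has two inputs: a sequence of integers $(q_m)$ and a small number $\eta>0$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $n$ and on choices fixed once and for all, such as bump functions. They never depend on these inputs or on the parameters of the algorithm.

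**Definition 2.** A *track* is a smooth unit-speed curve $\Gamma:\mathbb R\to\mathbb R^n$ with a smooth width $u:\mathbb R\to(0,1]$ such that
$$\|\Gamma^{(j)}\|+|u^{(j)}|\le Cu^{1-j}\quad(1\le j\le6),\qquad\|\Gamma(t)-\Gamma(t')\|\ge c\min\{|t-t'|,u(t)\}.\tag{5}$$

**Lemma 3.** Let $(\Gamma,u)$ be a track and let $c_0>0$ be sufficiently small. Each point of the tube
$$\{x=\Gamma(t)+y:\ y\perp\Gamma'(t),\ \|y\|<3c_0u(t)\}$$
has unique coordinates $(t,y)$, and $\|y\|$ is its distance to the curve. Moreover,
$$\nabla t=\frac{\Gamma'(t)}{1-\langle y,\Gamma''(t)\rangle},\qquad\nabla\tfrac12\|y\|^2=y,\qquad\|D^jt\|+\|D^jy\|\le Cu^{1-j}\quad(1\le j\le4).\tag{6}$$
Let $\chi$ be a fixed smooth function of $\|y\|/u(t)$ that equals one in the *core* $\|y\|\le c_0u$ and vanishes for $\|y\|\ge2c_0u$. Suppose that $j_0\in\{1,2\}$, that $\psi$ is locally $C^{j_0,1}$ in the tube, and that $\|D^j\psi\|\le Cu^{j_0+1-j}$ almost everywhere for $0\le j\le j_0+1$. Then $\chi\psi$, extended by zero, satisfies $\|\chi\psi\|_{j_0,1}\le C$.

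*Proof.* If $\|x-\Gamma(t')\|\le\|y\|$, then (5) gives $|t'-t|\le Cc_0u(t)$. For small $c_0$, the function $t'\mapsto\|x-\Gamma(t')\|^2$ is strictly convex on this interval. Thus $\Gamma(t)$ is the unique nearest point. Implicit differentiation of $\langle x-\Gamma(t),\Gamma'(t)\rangle=0$ gives (6).

For the last assertion, also cut off in $t$ near $\pm T$, over intervals of length $cu(\pm T)$. The resulting functions have compact support in the tube, and the product rule bounds their norms uniformly in $T$. They converge pointwise to $\chi\psi$, so the Arzelà–Ascoli theorem gives the claim. ∎

### 2.2 A self-similar track

We start from a lattice version of the classical snowflake curves; compare [1, 11]. The *spindle* of an edge $[z,z+we_j]$ is
$$\{z+se_j+y:\ 0\le s\le w,\ y\perp e_j,\ \|y\|_\infty\le\tfrac1{10}\min(s,w-s)\}.$$
It lies within sup-distance $w/20$ of the edge. The spindles of distinct edges of $w\mathbb Z^n$ meet at most in a common endpoint.

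Fix a large even perfect square $B\ge10^4$, and put $N=B^d$ and $w_m=B^{-m}$. Since $d<n$, the grid $\{0,\dots,\lfloor B/100\rfloor\}^{n-1}$ contains a self-avoiding path from the origin with $2B^{d-1}-2$ edges. Walk from $0$ to $Be_1$ by unit steps in direction $e_1$, inserting this path, alternately forwards and backwards, in the hyperplanes $x_1=j$ with $B/4\le j<3B/4$. The result is a self-avoiding path with exactly $N$ edges, all of whose spindles lie in the spindle of $[0,Be_1]$.

Let $Q_0$ be the oriented square $0\to e_1\to e_1+e_2\to e_2\to0$. Call $[0,e_1]$ the *long edge* and the other edges *short*. Obtain $Q_{m+1}$ from $Q_m$ by replacing each short edge with a scaled lattice copy of the path above. Since spindles are nested, $Q_m$ is a simple closed lattice polygon. It consists of the long edge and $3N^m$ short edges of length $w_m$.

Give the $j$-th vertex after $e_1$ in $Q_m$ the height $jN^{-m}=jw_m^d$. This is consistent across $m$, with $\operatorname{ht}(e_1)=0$ and $\operatorname{ht}(0)=3$. Any two vertices satisfy
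$$|\operatorname{ht}(z)-\operatorname{ht}(z')|\le C\|z-z'\|^d.\tag{7}$$
Indeed, take the least $m$ for which their heights differ by more than $2w_m^d$. The difference is then at most $3Nw_m^d$. The vertices lie in the spindles of two disjoint edges of $Q_m$, so their distance is at least $0.9w_m$.

Now let integers $0\le q_m\le N^m$ be given, with $q_0=0$. Put $z_0=0$. Starting at $z_m$, follow $Q_m$ until $q_m$ short edges have been crossed, and call the endpoint $z_{m+1}$.

- *Lane $m$* is this arc, translated by $\frac12w_m\mathbf 1$. It contains at most one long edge.
- *Connector $m$* is the segment from $z_{m+1}+\frac12w_m\mathbf 1$ to $z_{m+1}+\frac12w_{m+1}\mathbf 1$.

Together they form *level $m$*. Concatenate the levels, and precede them by the ray $\{s\mathbf 1:s\ge\frac12\}$, counted as an edge of level zero.

**Lemma 4.** This polygonal path is simple. Nonadjacent edges of levels $m\le m'$ are at distance at least $cw_m$.

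*Proof.* A point of $Q_m$ has at least $n-1$ coordinates in $w_m\mathbb Z$. A point of lane $m$ has at least $n-1$ coordinates in $w_m(\mathbb Z+\frac12)$. As $n\ge3$, their sup-distance is at least $w_m/2$. All later levels lie within sup-distance $w_m/20+w_{m+1}/2$ of $Q_m$, hence at distance at least $w_m/3$ from lane $m$. The initial ray is separated from the levels $m'\ge1$ by its third coordinate.

For the connectors, we claim that
$$\|z+s\mathbf 1-x'\|_\infty\ge s/2\qquad(z\in w_m\mathbb Z^n,\ 0\le s\le w_m/2,\ x'\in Q_{m'},\ m'\ge m).$$
Otherwise all coordinates of $x'-z$ lie in $(s/2,3s/2)$. The point $x'$ lies in the spindle of an edge of $w_m\mathbb Z^n$, and this edge must then be some $[z,z+w_me_j]$. The other coordinates of $x'-z$ are therefore below $3s/20$, a contradiction.

Every point of level $m'$ has the form $x'+s'\mathbf 1$ with $x'\in Q_{m'}$ and $0<s'\le w_{m'}/2$. By the claim, connector $m$ is at distance at least $cw_m$ from all levels $m'\ge m+2$, and it meets level $m+1$ only at their junction. It meets lane $m$ only at its first point, because its other points have no coordinate in $w_m(\mathbb Z+\frac12)$. Thus the path is simple.

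Finally, levels $m$ and $m+1$ are unions of elementary segments of the lattice $\frac12w_{m+2}\mathbb Z^n$ in the directions $e_1,\dots,e_n,\mathbf 1$. Two disjoint segments of this kind are at distance at least $cw_m$. ∎

Next we place the path relative to the coordinate axes used by the algorithm. Put
$$v_*=\mathbf 1/\sqrt n,\qquad\xi(x)=\langle v_*,x\rangle,\qquad\mathcal D=\{\pm e_i\}\cup\{(\pm e_i\pm e_j)/\sqrt2:i\ne j\}.$$
Fix a matrix $A$ with $Ae_1=v_*$ and $\|A\|,\|A^{-1}\|\le2$ such that

- no entry of $A$ is zero;
- no plane spanned by two of $Ae_1,\dots,Ae_n,A\mathbf 1$ meets $\mathcal D$.

Both conditions hold generically among matrices with first column $v_*$. For the second, note that $b\in\mathcal D$ is not parallel to $v_*$, so $A^{-1}b$ can be any vector not parallel to $e_1$. Let $\Theta$ be the compact set of unit vectors in these planes.

Apply $A$ to the path. Round each corner of level $m$ within its own plane and within distance $c'w_m$ of the corner, where $c'$ is sufficiently small. Use one fixed smooth convex model for each of the finitely many corner types. Let $\Gamma_0$ be the resulting unit-speed curve. Its tangents lie in $\Theta$.

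Define a smooth nonincreasing function $w(t)$, initially equal to one, that falls from $w_m$ to $w_{m+1}$ by a fixed profile in the middle third of connector $m$ and is locally constant elsewhere. Two consecutive rounded edges form a Lipschitz graph. Together with Lemma 4, this shows that $(\Gamma_0,w)$ is a track. We call the middle half of each connector a *gate*.

Fix a smooth function $g$ with $g=3$ on $(-\infty,\frac13]$, $g=0$ on $[\frac23,\infty)$, and $g'<0$ in between. Define a smooth height $\phi_0(t)$ as follows.

- On connectors, on the initial ray and near corners, it is the height of the corresponding vertex.
- On a short edge of level $m$, it rises by $w_m^d$ with a fixed profile, within distance $0.04w_m$ of the midpoint.
- On a long edge, it equals $g(\xi(\Gamma_0(t)))$.

**Lemma 5.** There is a function $F_0$ with $\|F_0\|_{p,1}\le C$ that equals $\phi_0(t)$ in the core of $(\Gamma_0,w)$.

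*Proof.* Let $\mathcal K$ be the closure of the images under $A$ of all vertices of all $Q_m$. The height extends to $\mathcal K$ by (7). Assign to each point of $\mathcal K$ the constant polynomial given by its height. Assign to each point of $[0,v_*]$ the Taylor polynomial of $g\circ\xi$ of degree $p$.

These data satisfy Whitney's condition. On $\mathcal K$ this follows from (7) and $d\ge p+1$, and on the segment it follows from smoothness. For $z\in\mathcal K$ and $z'$ in an outer third of the segment, the spindle inclusions give $\|z-z'\|\ge c\|z-z''\|$, where $z''$ is the endpoint in that third. The polynomials at $z'$ and $z''$ coincide, so (7) applies again. The middle third has positive distance from $\mathcal K$. Let $F$ be an extension; it does not depend on $(q_m)$.

In the tube, we claim that
$$\|D^j(\phi_0(t)-F)\|\le Cw^{p+1-j}\qquad(0\le j\le p+1).$$
Over the initial ray this is clear, since $w=1$. Over the straight part of a long edge, $\phi_0(t(x))=g(\xi(x))$, and we expand $F-g\circ\xi$ at a point of $[0,v_*]$ within distance $Cw$. Elsewhere we expand $F$ at a vertex within distance $Cw$. There $\phi_0$ differs from the height of that vertex by $O(w^d)$, and $|\phi_0^{(j)}|\le Cw^{d-j}$ for $j\ge1$. By Lemma 3, we may take $F_0=F+\chi\cdot(\phi_0(t)-F)$. ∎

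### 2.3 Generating the bias

**Lemma 6.** There are cubic forms $S_v$, depending smoothly on the unit vector $v$ near $\Theta$, such that $b(v):=(S_v(\Pi_ve_i))_{i=1}^n$ satisfies $\langle b(v),v\rangle=1$. In addition, $b(v)=v$ whenever $v$ is parallel to a column of $A$.

*Proof.* Consider the tensor $T_v=\sum_iv_i(\Pi_ve_i)^{\otimes3}$. For $y\perp v$ we have $\langle T_v,y^{\otimes3}\rangle=\sum_iv_iy_i^3$. Let $v\notin\mathcal D$. If two nonzero entries satisfy $|v_i|\ne|v_j|$, this sum is nonzero at $y=v_je_i-v_ie_j$. Otherwise $v$ has three nonzero entries of equal modulus, and we take $y=(1,1,-2)$ in those coordinates, multiplied by the signs of $v$. Hence $T_v\ne0$, and $S_v(y)=\langle T_v,y^{\otimes3}\rangle/\langle T_v,T_v\rangle$ satisfies the first identity.

If $v$ has no zero entry, the vectors $\Pi_ve_i$ are pairwise independent. There are at most four, so a product of three linear forms can vanish at all but any prescribed one. Thus $b(v)=v$ has a smooth solution near each direction parallel to a column of $A$. A partition of unity joins these solutions to the first family and preserves the affine condition $\langle b(v),v\rangle=1$. ∎

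Let $\zeta_1(t)$ be a bump of fixed shape on each connector, supported in its straight part and equal to one on its middle two thirds. Let $\zeta_2$ be smooth, zero on $[0,2]$ and one on $[3,\infty)$. In the tube of $(\Gamma_0,w)$, put
$$W=S_{\Gamma_0'(t)}(y),\qquad V_0=\chi\cdot\Big[1-2\zeta_1(t)\,\zeta_2\Big(\frac{\|y\|}{\eta^4w(t)}\Big)\Big]W,\tag{8}$$
and extend $V_0$ by zero.

**Lemma 7.** There is a constant $\Lambda\ge1$ such that the following holds for small $\eta$. We have $\|V_0\|_{2,1}\le C$, and $\|\nabla V_0\|\le C\|y\|^2$ in the tube. With $v=\Gamma_0'(t)$,
$$\mathcal E_\delta V_0(\Gamma_0(t))=\begin{cases}\delta^2\big(b(v)+O(\eta^4)\big)&\text{if }\delta\le\eta^4w(t),\\-\delta^2b(v)&\text{if $t$ is in a gate and }\Lambda\le\delta/(\eta^4w(t))\le2\Lambda.\end{cases}$$

*Proof.* By (6), $\|D^jW\|\le C\|y\|^{3-j}$ for $j\le3$, and $\|D^4W\|\le C/w$. The $j$-th derivative of the bracket in (8) is $O(\|y\|^{-j})$, uniformly in $\eta$. The two bounds follow from the product rule and Lemma 3.

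On the curve, $y=0$ and $Dy=\Pi_v$, so $\partial_i^3W=6S_v(\Pi_ve_i)$ there. If $\delta\le\eta^4w$, then $V_0=W$ on the ball of radius $\delta$ about $\Gamma_0(t)$. Taylor's formula gives the first case.

In a gate the curve is straight, with a fixed direction $v\notin\mathcal D$. The trial points have normal coordinates $\pm\delta\Pi_ve_i$. Take $\Lambda=6/\min_i\|\Pi_ve_i\|$. In the second case the bracket in (8) then equals $-1$ at all trial points, and these lie in the core. Since $\nabla V_0=0$ on the curve, the formula follows. ∎

### 2.4 Instance development

On short edges, the slope of $\phi_0$ is of order $w^{d-1}$, while the bias is at most of order $w^2$. These orders agree for $n=4$. For $n=3$ we lengthen the short edges by a factor of order $w^{-1/2}$.

**Proposition 8.** There is a constant $\beta>0$ such that, for every $(q_m)$ as above and all small $\eta$, there are a track $(\Gamma,u)$, a height $\phi(t)$, and functions $U,V$ with the following properties. The curve differs from $\Gamma_0$ only inside short edges and inherits the function $w$. Its width is $u=w$ for $n=4$ and $u=w^{3/2}$ for $n=3$.

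**(a)** We have $\|U\|_{p,1}\le C\eta^2$ and $\|V\|_{2,1}\le C$. In the core,
$$U=\eta^{10}\phi(t)+\tfrac12\kappa(t)\|y\|^2,\qquad\kappa:=\eta^2w^{p-1}.$$
If $n=4$, then also $\|\nabla V\|\le C\|y\|^2$ there.

**(b)** On connectors $\phi'=0$. A short edge has length at most $Cw^{d-2}$, and $|\phi'|\le Cw^2$ on it.

**(c)** On a long edge $\phi=g\circ\xi\circ\Gamma$. Its part with $\frac18\le\xi\le\frac78$ is straight with direction $v_*$. Within distance $cw$ of this part, $V=S_{v_*}(y)$, where $y$ is the displacement from the line.

**(d)** If $\delta\le\eta^4w(t)$, then $\langle\mathcal E_\delta V(\Gamma(t)),\Gamma'(t)\rangle\ge\beta\delta^2$.

**(e)** If $t$ is in a gate and $\Lambda\le\delta/(\eta^4w(t))\le2\Lambda$, this inner product equals $-\delta^2$.

*Proof.* For $n=4$, take $\Gamma=\Gamma_0$, $\phi=\phi_0$, $V=V_0$ and $U=\eta^{10}F_0+\frac12\chi\kappa\|y\|^2$. The assertions follow from Lemmas 3, 5 and 7. Now let $n=3$.

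*The coils.* Fix smooth bumps $\alpha_1,\alpha_2$ with values in $[0,1]$. Let $\alpha_1=1$ on $[-0.04,0.04]$, with support in $[-0.08,0.08]$. Let $\alpha_2=1$ on $[-0.12,0.12]$, with support in $[-0.16,0.16]$. Fix a small constant $\theta\le c_0/2$.

Consider a short edge with midpoint $a$ and direction $v$. The function $w$ is constant on it, and $u\le w/100$. Let $n_1,n_2$ be an orthonormal basis of $v^\perp$. Replace the segment $a+sv$, $|s|\le0.2w$, by
$$a+sv+\theta w\,\alpha_2(s/w)\big(n_1\cos\omega(s)+n_2\sin\omega(s)\big),\qquad\omega'(s)=\alpha_1(s/w)/u.$$
Let $\Gamma$ be the new curve, parametrized by arclength $t$.

For $|s|\le0.12w$, put $J=\theta w\omega'\ge0$ and $e_\omega=-n_1\sin\omega+n_2\cos\omega$. Then
$$\Gamma'=\frac{v+Je_\omega}{\sqrt{1+J^2}},\qquad\frac{ds}{dt}=\frac1{\sqrt{1+J^2}},\qquad\frac{d\omega}{dt}=\frac1{\theta w}\frac J{\sqrt{1+J^2}}.\tag{9}$$
For $j\ge1$ we have $|d^jJ/ds^j|\le Cw^{1-j}/u\le Cu^{-j}$. Repeated differentiation of (9) therefore gives the derivative bounds in (5). For $|s|\ge0.08w$, the curve is a rescaled fixed planar graph of slope $O(\theta)$, so the bounds hold there too.

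To check separation, use the coordinate along $\Gamma_0$. It increases along $\Gamma$ and is Lipschitz on balls of radius $cw$ centred on $\Gamma$. Two points whose coordinates differ by at least $u$ are thus at distance at least $cu$. Suppose the coordinates differ by less than $u$. If the arc between the points avoids the regions $|s|\le0.08w$, its length is comparable to that difference. Otherwise the arc lies in $|s|\le0.12w$, and $\omega$ varies on it by at most one. If $\omega_0$ is its initial angle, (9) gives $\langle\Gamma',v+e_{\omega_0}\rangle\ge\frac12$ along the arc. In both cases the chord is comparable to the arc. Hence $(\Gamma,u)$ is a track. We take its tube thin enough to lie in the core of $(\Gamma_0,w)$.

*The height.* Put $\phi=F_0\circ\Gamma$. A coil has length $O(w^2/u)=O(w^{1/2})$. Its height varies only where $ds/dt$ is a constant of order $u/w$. Consequently,
$$|\phi'|\le Cw^{3/2}\cdot u/w=Cw^2,\qquad|\phi''|\le C.$$
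This proves (b).

In the new tube, the function $\psi=\phi(t)-F_0$ vanishes identically except over the modified segments. Over those segments it vanishes on the curve and satisfies $\|\nabla\psi\|\le Cw^{3/2}=Cu$ and $\|D^2\psi\|\le C$. Hence $|\psi|\le Cu^2$. With the cutoff $\chi$ of the new tube, Lemma 3 shows that
$$U=\eta^{10}(F_0+\chi\psi)+\tfrac12\eta^2\chi\|y\|^2$$
has the properties in (a).

*The rotating bias.* On each short edge let $\Omega=n_2n_1^\top-n_1n_2^\top$, and put
$$R(x)=w^{-1}\sum_{i\ne j}\Omega_{ij}(x_i-a_i)^3(x_j-a_j).$$
Since $\Omega$ has zero diagonal, direct calculation gives
$$\mathcal E_\delta R(x)=\delta^2w^{-1}\Omega(x-a).$$
Multiply $R$ by $\alpha_2(s/w)$ and by the cutoff of the old tube. Sum over all short edges to obtain $V_1$. Lemma 3 gives $\|V_1\|_{2,1}\le C$, with $C$ independent of $\theta$. Set $V=V_0+\theta V_1$. Properties (a), (c) and (e) follow.

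It remains to check (d). At points of $\Gamma$ with $|s|\le0.08w$, all cutoffs equal one on the stencil, and $V_0$ is a cubic polynomial with $\mathcal E_\delta V_0=\delta^2b(v)=\delta^2v$. Thus
$$\mathcal E_\delta V=\delta^2(v+\theta^2e_\omega),$$
whose inner product with the tangent (9) is at least $\theta^2\delta^2$. On the rest of a modified segment, both $\delta^{-2}\mathcal E_\delta V$ and $\Gamma'$ equal $v+O(\theta)$. On the unmodified curve, Lemma 7 and (4) give the inner product $\delta^2(1+O(\eta^4+\theta))$. The constants in these last two estimates do not depend on $\theta$. For small $\theta$, (d) holds with $\beta=\theta^2$. ∎

Let $\tau_m$ be the parameter of the midpoint of connector $m$. The connectors have bounded total length. By (b), there is a constant $C_0$ such that
$$\tau_m-\tau_{m'}\le C_0(1+q_mw_m^{d-2})\qquad\text{if }m'<m\text{ and }q_j=0\text{ for }m'<j<m.\tag{10}$$

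Fix a smooth function $\Psi\ge0$ that equals $\|x\|^2$ for large $x$ and vanishes on a ball containing the unit neighbourhood of $\Gamma([\tau_0,\infty))$ for every $(q_m)$. Fix a constant $K$ exceeding twice our bound on the Lipschitz constant of $\nabla(U+V)$. For $\mu>0$, the instances are
$$\begin{aligned}n=4:&\quad f=\mu(U-V+\Psi),&&r=0;\\n=3:&\quad f=\mu\big(\Psi-V-\tfrac K2\|x\|^2\big),&&r=\mu\big(U+V+\tfrac K2\|x\|^2\big).\end{aligned}\tag{11}$$
In both cases $h$ is coercive and $C^1$, and $\nabla f$, $\nabla^2f$ and $\nabla r$ are $C\mu$-Lipschitz. For $n=3$, the regularizer is strongly convex.

## 3 Convergence Properties

The characterization uses the following conditions on the parameters.

**Assumption 9.** The radii $\delta_k>0$ are nonincreasing and tend to zero, $4L<\sigma_k\le\bar\sigma<\infty$, and $\varepsilon_k\ge0$ with $\sum_k\varepsilon_k<\infty$.

The lower bound on $\sigma_k$ is the one in [10], with the preconditioner bounded by $L$ as in (4).

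### 3.1 Sufficient conditions

Let $\gamma=1/(\bar\sigma+2L)$. We use the forward–backward envelope [15],
$$h_\gamma(x)=\min_z\Big\{f(x)+\langle\nabla f(x),z-x\rangle+\frac1{2\gamma}\|z-x\|^2+r(z)\Big\}.$$
It is finite and continuous, and it equals $h$ at stationary points. Strong convexity in $z$ gives $h_\gamma\le h-\frac\gamma2\|\mathcal P_\gamma\|^2$.

**Lemma 10.** Under Assumptions 1 and 9,
$$h_\gamma(x_{k+1})\le h_\gamma(x_k)-\frac\gamma2\|\mathcal P_\gamma(x_{k+1})\|^2+\frac{nM^2}{36L}\delta_k^4+\varepsilon_k.\tag{12}$$

*Proof.* Put $E=\mathcal E_{\delta_k}f(x_k)$. The matrix in (2) has eigenvalues in $[3L,\bar\sigma+L]$. Hence
$$l_k(z)\ge h(z)-\|E\|\|z-x_k\|+L\|z-x_k\|^2\ge h(z)-\|E\|^2/(4L).$$
Young's inequality also gives $\inf l_k\le h_\gamma(x_k)+\|E\|^2/(2L)$. By (3), $h(x_{k+1})\le h_\gamma(x_k)+\|E\|^2/L+\varepsilon_k$. Now use (4) and the bound on $h_\gamma$ above. ∎

The next proof is the usual argument based on Sard's theorem; compare [3]. For related planar results, see [12].

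**Proposition 11.** Under Assumptions 1 and 9, every accumulation point of a bounded run is stationary in each of these cases:

1. $\sum_k\delta_k^4<\infty$;
2. $n\le2$;
3. $n=3$ and $r$ is semialgebraic.

*Proof.* In the first case, sum (12).

For the other cases, let $X$ be the set of stationary points in a closed ball containing the run. Every $x\in X$ satisfies
$$h(x')\ge h(x)-\tfrac L2\|x'-x\|^2\qquad\text{for all }x'.$$
If $n\le2$, it follows that $|h(x)-h(x')|\le\frac L2\|x-x'\|^2$ on $X$. Whitney's theorem extends $h|_X$ to a $C^{1,1}$ function whose gradient vanishes on $X$. By Bates's theorem, $h(X)$ is null.

In the third case, partition $\operatorname{dom}r$ into finitely many $C^3$ manifolds on which $r$ is $C^3$ [7, Chapter 7]. By the displayed inequality, each point of $X$ is critical for the restriction of $h$ to its manifold. These restrictions are locally $C^{2,1}$, so $h(X)$ is again null.

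Suppose that $a_k=h_\gamma(x_k)$ does not converge. Choose $a\notin h(X)$ strictly between its lower and upper limits. Then $a_k\le a<a_{k+1}$ for infinitely many $k$. Along these indices, (12) gives $a_{k+1}\to a$ and $\mathcal P_\gamma(x_{k+1})\to0$. Compactness yields $a\in h(X)$, a contradiction. Hence $a_k$ converges, and (12) gives $\mathcal P_\gamma(x_k)\to0$. ∎

### 3.2 The iteration on the hard instances

Consider an instance (11), with $\eta$ sufficiently small. Let $x^+$ be the exact step from $x$ with parameters $\delta$ and $\sigma$, with or without the preconditioner. Suppose that $\lambda:=\mu/\sigma\le\eta^2$.

Let $Z$ be the set of parameters on long edges with $\frac14\le\xi(\Gamma(t))\le\frac34$. Define the weight
$$\pi(t)=e^{-\xi(\Gamma(t))}\kappa(t)/w(t)^2.$$
We shall keep $x=\Gamma(t)+y$ in the region
$$\delta\le2\Lambda\eta^4w(t),\qquad\pi(t)\|y\|\le\eta^7.\tag{13}$$

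**Lemma 12.** Suppose that $t\ge\tau_0$, that (13) holds, and that $\delta\ge\eta^4w(t)/B^2$ if $t$ lies on a short edge. Put $v=\Gamma'(t)$ and $\bar b=\mathcal E_\delta V(\Gamma(t))$. Then $x^+$ lies in the core. There is $\ell\in[0,C\eta^{12}]$, equal to zero if $t\notin Z$, such that
$$|t^+-t-\ell-\lambda\langle\bar b,v\rangle|\le C\lambda\eta^2(\kappa\|y\|+\delta^2)+C\lambda\ell\|y\|,\tag{14}$$
$$\|y^+\|\le(1-\tfrac12\lambda\kappa+C\lambda\ell)\|y\|+C\lambda\delta^2.\tag{15}$$

*Proof.* The function $\xi\circ\Gamma$ is bounded on $[\tau_0,\infty)$. Also $\kappa\ge\eta^2w$ and $\kappa u\ge\eta^2w^2$. Thus (13) gives
$$\kappa\|y\|+\delta^2\le C\eta^7w^2,\qquad\|y\|\le C\eta^5u,\qquad\|y\|^2+\delta\|y\|\le C\eta^2\kappa\|y\|.\tag{16}$$

Let $H$ be $\mathcal H_\delta f(x)$, or zero if the preconditioner is omitted. The step $\Delta=x^+-x$ is the unique zero of
$$\mathcal R(\Delta)=\mathcal G_\delta f(x)+(\sigma I+H)\Delta+\nabla r(x+\Delta).$$
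Since $\mathcal R-\sigma\,\mathrm{id}$ is $C\mu$-Lipschitz, every vector $\Delta_0$ satisfies
$$\Delta=\Delta_0-\sigma^{-1}\mathcal R(\Delta_0)+O\big(\lambda\sigma^{-1}\|\mathcal R(\Delta_0)\|\big).\tag{17}$$

For $n=3$, we have $\mathcal R(0)=\mu(\nabla U-\mathcal E_\delta V)(x)$. For $n=4$ there is the additional term $\mu(\mathcal E_\delta U-\nabla V)(x)$, of size $O(\mu(\eta^2\delta^2+\|y\|^2))$. By (4), $\|\bar b\|\le C\delta^2$ and $\mathcal E_\delta V(x)=\bar b+O(\delta\|y\|)$. Proposition 8(a), (6) and (16) therefore give
$$\mu^{-1}\mathcal R(0)=\eta^{10}\phi'(t)\nabla t+\kappa y-\bar b+O\big(\eta^2(\kappa\|y\|+\delta^2)\big).\tag{18}$$

If $t\notin Z$, then either $\phi'(t)=0$ or $t$ lies on a short edge. In the latter case, $\eta^{10}|\phi'(t)|\le C\eta^{10}w^2\le C\eta^2\delta^2$. The first term of (18) is thus absorbed by the error, and we put $\ell=0$.

If $t\in Z$, then $\nabla t=v=v_*$. All entries of $v_*$ are equal, so $\mathcal H_\delta(g\circ\xi)$ and $\mathcal H_\delta\|y\|^2$ are multiples of the identity. By Proposition 8(c), $\mathcal H_\delta V(x)=O(\|y\|)$. Hence $H$ is a scalar matrix of size $O(\mu)$, plus $O(\mu\|y\|)$. Moreover, a short move along $v$ changes neither $y$ nor $\nabla V$. For $0\le\ell\le\frac18$, it follows that
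$$\mu^{-1}\mathcal R(\ell v)=\big[(\lambda^{-1}+\nu)\ell+\eta^{10}\phi'(\bar t)\big]v+\kappa y-\bar b+O\big(\eta^2(\kappa\|y\|+\delta^2)+\ell\|y\|\big).$$
Here $\nu=O(1)$ does not depend on $\ell$, while $\bar t=t$ for $n=4$ and $\bar t=t+\ell$ for $n=3$. As $-C\le\phi'\le0$ on long edges, the bracket vanishes for some $\ell\in[0,C\lambda\eta^{10}]$.

In both cases, (17) with $\Delta_0=\ell v$ yields
$$\Delta=\ell v-\lambda\kappa y+\lambda\bar b+O\big(\lambda\eta^2(\kappa\|y\|+\delta^2)+\lambda\ell\|y\|\big).$$
By (16), the step stays in the core. If $t\in Z$, then $t^+-t=\langle v,\Delta\rangle$ and $y^+-y=\Pi_v\Delta$. Otherwise (6) gives the same identities up to an error $O(\|\Delta\|(\|\Delta\|+\|y\|)/u)=O(\eta^5\|\Delta\|)$. This proves (14) and (15). ∎

**Lemma 13.** Under the hypotheses of Lemma 12, the point $x^+$ satisfies (13) with the same $\delta$. If also $\delta\le\eta^4w(t)$, then $\hat t:=t-\eta\|y\|$ satisfies
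$$\hat t^+\ge\hat t+\tfrac12\beta\lambda\delta^2.\tag{19}$$

*Proof.* From (14) and (16),
$$|t^+-t-\ell|\le C\lambda\eta^7w^2+\ell/2.\tag{20}$$
In particular, $w(t^+)\ge w(t)/2$, and $w(t^+)=w(t)$ unless $t$ lies in a gate. So the first inequality in (13) can be lost only if $t$ lies in a gate and $\delta>\Lambda\eta^4w(t)$. In that case $\ell=0$, and the right side of (14) is $O(\lambda\eta\delta^2)$. Proposition 8(e) then gives $t^+<t$, so $w(t^+)\ge w(t)$.

Next, $|(\log\pi)'|\le C/w$ everywhere, and $(\log\pi)'=-1$ on the straight parts of long edges. Since $\kappa\ge\eta^2w$, (20) gives
$$\pi(t^+)\le\pi(t)\exp(\lambda\kappa/8-\ell/2).$$
Multiplying by (15), we obtain
$$\pi(t^+)\|y^+\|\le(1-\tfrac14\lambda\kappa)\eta^7+C\lambda\kappa\eta^8\le\eta^7.$$

Finally, if $\delta\le\eta^4w(t)$, then (14), (15) and Proposition 8(d) give
$$\hat t^+-\hat t\ge(1-C\lambda\|y\|)\ell+(\tfrac12\eta-C\eta^2)\lambda\kappa\|y\|+(\beta-C\eta)\lambda\delta^2.$$
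This implies (19). ∎

### 3.3 Main results

The counterexample does not need an upper bound on $\sigma_k$.

**Theorem 14.** Let $L,M>0$. Let $\delta_k>0$ be nonincreasing with limit zero, and suppose that
$$\inf_k\sigma_k>0,\qquad\sum_k\delta_k^4/\sigma_k=\infty.$$
There is a problem satisfying Assumption 1, with $h$ coercive, in each of the following settings:

1. any $n\ge4$, with $r$ any prescribed maximum of finitely many affine functions;
2. $n=3$, with a suitable strongly convex $r$ whose gradient is Lipschitz.

For this problem, every exact run from a certain nonempty open set is bounded and has a nonstationary accumulation point, and $h(x_k)$ does not converge. The same holds if the preconditioner is omitted from (2).

*Proof.* We first treat the instances (11). Fix $\eta$ small enough for the preceding lemmas. Choose $\mu$ so that $\lambda_k:=\mu/\sigma_k\le\eta^2$ for all $k$, and so that $\nabla f$ and $\nabla^2f$ have Lipschitz constants at most $L$ and $M$. These choices do not depend on $(q_m)$.

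We may assume $\delta_0\le\eta^4w_2$. Indeed, replacing $f$ and $r$ by $R^2f(\cdot/R)$ and $R^2r(\cdot/R)$ multiplies iterates and radii by $R$. For $R\ge1$ it increases neither Lipschitz constant.

*Choice of the lanes.* For $m\ge1$, put
$$I_m=\{k:\ \eta^4w_{m+2}<\delta_k\le\eta^4w_{m+1}\},\qquad\Sigma_m=\sum_{k\in I_m}\lambda_k\delta_k^2.$$
The sets $I_m$ are consecutive finite intervals, possibly empty, that cover all indices. Also $\sum_mw_m^2\Sigma_m\ge\sum_k\lambda_k\delta_k^4=\infty$.

Let $q_m$ be the largest integer in $[0,N^m]$ with
$$C_0(1+q_mw_m^{d-2})\le\tfrac12\beta\Sigma_m,\tag{21}$$
and put $q_m=0$ if there is none. By maximality,
$$q_mw_m^d\ge\min\Big\{1,\frac\beta{2C_0}w_m^2\Sigma_m\Big\}-2w_m^2.$$
The total height $\sum_mq_mw_m^d$ gained on short edges is therefore infinite. Heights lie in $[0,3]$, so the track contains infinitely many long edges.

*Progress of the iterates.* For $m\ge1$, let $m^-$ be the largest $j<m$ with $q_j>0$, or zero if there is none. Start in a small open ball around a point of the curve just beyond $\Gamma(\tau_0)$, so that (13) holds and $\hat t_0\ge\tau_0$. We show by induction that, for $k\in I_m$, the pair $(x_k,\delta_k)$ satisfies (13) and
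$$\hat t_k\ge\tau_{m^-}.\tag{22}$$

By (22), if $t_k$ lies on a short edge, that edge has level at least $m$. Hence $\delta_k\ge\eta^4w(t_k)/B^2$ there, and Lemmas 12 and 13 apply. Since $\delta_{k+1}\le\delta_k$, condition (13) is preserved.

If $t_k$ is not beyond the end of gate $m$, then $w(t_k)\ge w_{m+1}$, so (19) holds. Otherwise $t_k\ge\tau_m+cw_m$ and $w(t_k)\le w_m$. In that case (15), (16) and (20) give $\hat t_{k+1}\ge\tau_m$. Thus, throughout $I_m$,
$$\hat t_{k+1}\ge\min\{\hat t_k+\tfrac12\beta\lambda_k\delta_k^2,\ \tau_m\}.$$
This preserves (22) within $I_m$. If $q_m>0$, then (10) and (21) show that $\hat t\ge\tau_m$ after the last step of $I_m$. Since $q_j=0$ whenever $I_j$ is empty, (22) also holds at the start of the next nonempty interval. The induction is complete.

*Accumulation points.* The run stays near the bounded set $\Gamma([\tau_0,\infty))$. By (22), $t_k\to\infty$, and then $y_k\to0$ by (16). By (20), each step changes $t$ by less than $1/100$. Every long edge therefore carries an iterate with $\xi(x_k)\in[0.45,0.55]$. At these iterates,
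$$\nabla h(x_k)=\mu\eta^{10}g'(\xi(x_k))v_*+O(\mu\|y_k\|).$$
Since $g'<0$ on this interval, their accumulation points are nonstationary. Iterates near $\xi=\frac14$ and $\xi=\frac34$ show that $h(x_k)$ accumulates at both $3\mu\eta^{10}$ and $0$.

*Other dimensions and regularizers.* For $n>4$, add $\frac\mu2\sum_{i>4}x_i^2$ to the four-dimensional loss. The iteration decouples, and the new coordinates stay bounded.

Finally, let $r$ be a maximum of finitely many affine functions. One of them, say $r_0$, equals $r$ on arbitrarily large balls. Otherwise each of the convex regions on which one function is active would lie in a slab, and finitely many slabs cannot cover $\mathbb R^n$. Translate the example for $r=0$ so that all the runs stay well inside such a ball, and subtract $r_0$ from its loss. Central differences are exact on affine functions, and the subproblems are strongly convex, so the runs are unchanged. Since $r\ge r_0$, the objective remains coercive. ∎

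With $r=0$ and no preconditioner, Theorem 14 covers the noise-free Kiefer–Wolfowitz recursion with gains $1/\sigma_k$ in dimension $n\ge4$.

**Theorem 15.** Fix $L,M>0$ and parameter sequences satisfying Assumption 9. Call them *safe for $r$* if, for every $f$ such that Assumption 1 holds, all accumulation points of all bounded runs are stationary.

1. They are safe for every proper lower semicontinuous convex $r$ on $\mathbb R^n$ if and only if $\sum_k\delta_k^4<\infty$ or $n\le2$.
2. They are safe for a given maximum $r$ of finitely many affine functions on $\mathbb R^n$ if and only if $\sum_k\delta_k^4<\infty$ or $n\le3$.

*Proof.* Sufficiency is Proposition 11. If $\sum_k\delta_k^4=\infty$, then $\sum_k\delta_k^4/\sigma_k=\infty$. Exact runs satisfy (3) for any tolerances, so necessity follows from Theorem 14. ∎

For example, take the $\ell_1$ regularizer, $n\ge4$, and $\sigma_k,\varepsilon_k$ as in Assumption 9. The radii $\delta_k=(k+1)^{-\alpha}$ with $\alpha>0$ are then safe exactly when $\alpha>1/4$.

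## 4 Conclusion

For monotonically vanishing radii, the condition $\sum_k\delta_k^4<\infty$ of [10] cannot be weakened at all if every accumulation point is to be stationary. This holds from dimension three on for general convex regularizers, and from dimension four on for each finite maximum of affine functions. In lower dimensions, vanishing radii suffice for bounded runs. In the counterexamples, the only error is the truncation error of the central differences.

Two questions remain open. The first is the criterion for radii that are not monotone, since our gates use monotonicity. The second is the criterion for smoother losses, since our construction uses third derivatives that are bounded but not continuous.
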